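\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alt}[1]{\widetilde{#1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pr}{\mathrm{pr}}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remk}{Remark}
\newtheorem{assumption}{Assumption}

\title{When Are Concepts Identifiable? An Exact Criterion and the Optimal Number of Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
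\maketitle

\begin{abstract}
Interpretable concepts can be modeled as linear functions of a latent representation that is observed through an unknown nonlinear map. Rajendran et al.\ proved that $n$ such concepts can be recovered from $n+2$ sufficiently diverse environments, and they expected that $n+1$ would be enough. We determine exactly when recovery is possible in their model, by giving three conditions on the environments that are together necessary and sufficient. In particular, $n+1$ environments suffice whenever the environment-concept matrix is invertible, and $n$ environments never do. The mixing function need not be differentiable, and neither the number of concepts nor the noise levels need to be known.
\end{abstract}

\section{Introduction}

A learned representation is only as interpretable as it is reproducible. If two models explain the same data equally well but disagree on which images are red, then neither can be said to have learned the concept of redness. Identifiability theory asks which data rule out such disagreement. Since every additional kind of data has to be collected, one would like to know both what is enough and what is needed.

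Rajendran, Buchholz, Aragam, Sch\"olkopf and Ravikumar \cite{rajendran} proposed a framework for this question. Observations are nonlinear functions $X=f(Z)$ of latent variables, and an atomic concept, or atom, is a linear functional $\ip{a_i}{Z}$. The learner sees a base dataset and $m$ further datasets, each obtained by conditioning on noisy measurements of some of the $n$ atoms. These $m+1$ environments are described by two $m\times n$ matrices. The matrix $M$ records which atoms are measured, and $B$ records the values on which we condition.

The main theorem of \cite{rajendran} gives identifiability under three hypotheses:
\begin{enumerate}
\item[(i)] $M$ has rank $n$;
\item[(ii)] there is a vector $v$ with $v^\top M=0$ such that $v^\top B$ has no zero entry;
\item[(iii)] for all atoms $i\neq j$, some environment measures $i$ but not $j$.
\end{enumerate}
Duffy, Fredriksson, O'Riordan and Gilligan-Lee \cite{duffy} recently removed (iii). Both results need at least $n+2$ environments because of (i) and (ii), and neither has a converse. The case of $n+1$ environments is left open in \cite[Remark 2]{rajendran}.

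The last environment matters for the following reason. The data determine $m$ log-density ratios, which form a quadratic map $\RR^n\to\RR^m$ of the concept values. For $m>n$ this system of equations is overdetermined. For $m=n$ it has up to $2^n$ isolated solutions, and nothing local prevents a second model from choosing a different one. We must therefore decide whether a wrong choice can be made continuously on the whole latent space. Usually it cannot. There is, however, a family of exceptions, which we call \emph{mirrors} and which we characterize.

Our contributions are the following.
\begin{enumerate}
\item We give necessary and sufficient conditions for identifiability, valid for all parameter values (Theorem~\ref{thm:main}). None of (i)--(iii) is necessary.
\item We show that (i) alone is sufficient, so that the optimal number of environments is $n+1$ (Corollary~\ref{cor:rank}). Sufficiency extends to the setting of \cite{duffy}, where no base dataset is observed (Corollary~\ref{cor:signed}).
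\item We show that for generic valuations the criterion is combinatorial: no two columns of $M$ are proportional, and the atoms can be matched to distinct environments (Corollary~\ref{cor:generic}).
\end{enumerate}

\section{Related work}

\paragraph{Identifiability of concepts}
The model and the question are those of \cite{rajendran}. The strongest later result we know is \cite[Theorem 1]{duffy}. It allows environment-dependent variances and an arbitrary reference environment, and it compares two smooth models that have the same number of atoms and both satisfy (i) and (ii). Its proof studies the stationary points of weighted sums of log-density ratios and shows that they fill a dense set. We use the same device, and our Lemma~\ref{lem:warmup} extends that argument. For $m=n$ the stationary points lie in a hypersurface, so density fails. Most of our work goes into this case.

\paragraph{Nonlinear ICA and causal representation learning}
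Comparing log-densities across environments is the basis of \cite{hyvarinen,khemakhem}, whose rank conditions require $2n+1$ environments when Gaussian means and variances both vary. Buchholz et al.\ \cite{buchholz} use the geometry of quadratic log-density ratios for Gaussian causal models with single-node interventions. Fewer environments can suffice if the mixing is linear \cite{lee} or piecewise affine \cite{kivva}. Yi et al.\ \cite{yi} reduce identifiability in a broad class of models to a rigidity problem for latent maps that preserve log-density ratios. We solve that rigidity problem for the present model.

\paragraph{Mathematical tools}
Detecting critical points through sublevel sets is standard in Morse theory \cite{milnor}. The midpoint identity \eqref{eq:midpoint} is familiar from the quadratic case of the Jacobian conjecture \cite{bcw}. We also rely on theorems of Rado \cite{rado} and Newman \cite{newman}, which are stated in Appendix~\ref{app:proofs}.

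\section{Setup}

We recall the framework of \cite{rajendran}, allowing continuous mixing and unequal variances.

\subsection{Generative model}

The observations lie in a space $\calX\subseteq\RR^{d_x}$. The base dataset is $X^0=f(Z^0)$, where $Z^0$ has density $p$ on $\RR^{d_z}$.

\begin{assumption}[Mixing function and support]\label{as:mixing}
The map $f$ is a homeomorphism from $\RR^{d_z}$ onto $\calX$, and $p>0$.
\end{assumption}

Full support and a common data space for competing models are implicit in \cite{rajendran}, where the proof takes logarithms of $p$ and differentiates the transition map $\alt f^{-1}\circ f$ between two models. We use only that this transition map is a homeomorphism.

\begin{assumption}[Atoms]\label{as:atoms}
The atoms $a_1,\dots,a_n\in\RR^{d_z}$ are linearly independent. The concept of environment $e\in[m]$ consists of the atoms indexed by $S^e\subseteq[n]$, and $\bigcup_eS^e=[n]$.
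\end{assumption}

We write $c_i(x)=\ip{a_i}{f^{-1}(x)}$ for the value of atom $i$ at $x$, and $c=(c_1,\dots,c_n)$.

\subsection{Data distributions}

\begin{assumption}[Concept conditional distributions]\label{as:gauss}
For $e\in[m]$ we observe $X^e=f(Z^e)$, where $Z^e$ has density
\[
p^e(z)\propto p(z)\prod_{i\in S^e}\exp\Big(-\frac{(\ip{a_i}{z}-b_{ei})^2}{2\sigma_{ei}^2}\Big)
\]
with valuations $b_{ei}\in\RR$ and variances $\sigma_{ei}^2>0$.
\end{assumption}

The main theorem of \cite{rajendran} concerns a common variance $\sigma_{ei}^2=\sigma^2$. By a \emph{model} we mean any choice of $d_z$, $n$, $f$, $p$, $a_i$, $S^e$, $b_{ei}$ and $\sigma_{ei}$ that satisfies Assumptions \ref{as:mixing}--\ref{as:gauss}.

\begin{definition}[Identifiability]\label{def:ident}
The concepts of a model are identifiable if, for every model (marked by tildes) with the same distributions of $X^0,\dots,X^m$, we have $\alt n=n$ and there are a permutation $\pi$ and numbers $\lambda_i\ne0$ and $w_i$ such that
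\begin{align}
\alt c_{\pi(i)}(x)&=\lambda_ic_i(x)+w_i &&(i\in[n],\ x\in\calX),\label{eq:ident1}\\
\alt S^e=\pi(S^e),\qquad \alt b_{e\pi(i)}&=\lambda_ib_{ei}+w_i &&(e\in[m],\ i\in S^e).\label{eq:ident2}
\end{align}
\end{definition}

This is \cite[Definition 4]{rajendran}, written atom by atom.\footnote{The linear map between the two families of atoms that is required there exists automatically, because both families are linearly independent and $\alt d_z=d_z$. We write the shift of the valuations with the sign that is consistent with \eqref{eq:ident1}.}

\begin{problem}
Characterize the models whose concepts are identifiable.
\end{problem}

\section{Main Result}

The environment-concept matrix $M$ and the environment-valuation matrix $B$ have entries $M_{ei}=1/\sigma_{ei}^2$ and $B_{ei}=b_{ei}/\sigma_{ei}^2$ if $i\in S^e$, and zero otherwise. Let $M_i,B_i\in\RR^m$ be their columns. For $I\subseteq[n]$ define
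\begin{equation}\label{eq:g}
W_I=\spn\{M_i,B_i:i\in I\},\qquad
g_I:\RR^I\to W_I,\quad g_I(z)=\sum_{i\in I}\Big(\frac12z_i^2M_i-z_iB_i\Big),
\end{equation}
and put $g=g_{[n]}$. Up to a constant, $g\circ c$ is the vector of log-density ratios between $X^0$ and $X^1,\dots,X^m$.

Our first condition prevents two atoms from being rotated into each other. With a common variance it says that no two atoms occur in exactly the same environments.

\begin{assumption}[Distinct columns]\label{as:distinct}
No two columns of $M$ are proportional.
\end{assumption}

The second condition asks for at least as many equations as unknowns, for every group of atoms.

\begin{assumption}[Enough variation]\label{as:rado}
We have $\dim W_I\ge|I|$ for all $I\subseteq[n]$.
\end{assumption}

The third condition concerns the case of equality. A nonempty set $I$ is \emph{tight} if $\dim W_I=|I|$, and \emph{minimal tight} if moreover no proper subset is tight.

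\begin{definition}[Mirror]\label{def:mirror}
A minimal tight set $I$ with $|I|\ge2$ is a mirror if, for some $i\in I$, every nonempty level set of
\[
h:\RR^I\to W_I/\RR M_i,\qquad h(z)=g_I(z)+\RR M_i,
\]
is a straight line. We call $i$ a pivot of the mirror.
\end{definition}

\begin{assumption}[No mirrors]\label{as:mirror}
No subset of $[n]$ is a mirror.
\end{assumption}

The next lemma shows that mirrors are highly constrained.

\begin{lemma}\label{lem:mirror}
Let $I$ be a mirror of size $k$ with pivot $i$.
\begin{enumerate}
\item[(a)] $M_i$ is a nonnegative combination of the columns $M_j$, $j\in I\setminus\{i\}$.
\item[(b)] There is an enumeration $j_1,\dots,j_k$ of $I$ such that $M_i,B_{j_1},\dots,B_{j_{k-1}}$ is a basis of $W_I$ and $M_{j_a}\in\spn\{M_i,B_{j_1},\dots,B_{j_{a-1}}\}$ for all $a<k$.
\end{enumerate}
\end{lemma}

Part (b) makes Assumption~\ref{as:mirror} a finite test. Given such an enumeration, one solves $h=\text{const}$ by back substitution, as in \eqref{eq:triangular} below, and checks whether the resulting polynomials are affine in $z_{j_k}$. With these three conditions the characterization is complete.

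\begin{theorem}\label{thm:main}
The concepts of a model are identifiable if and only if Assumptions \ref{as:distinct}, \ref{as:rado} and \ref{as:mirror} hold. More precisely:
\begin{enumerate}
\item[(a)] Under Assumptions \ref{as:distinct} and \ref{as:rado}, all conclusions of Definition~\ref{def:ident} hold, except that \eqref{eq:ident1} may fail for atoms that belong to a mirror.
\item[(b)] If one of the three assumptions fails, there is a model with the same distributions that violates \eqref{eq:ident1} for every choice of $\pi,\lambda_i,w_i$. It has the same sets $S^e$ and the same variances, and its mixing function differs from $f$ by a smooth diffeomorphism of the latent space.
\end{enumerate}
\end{theorem}

By (b), the equivalence also holds within the class of differentiable models with a common variance that is studied in \cite{rajendran}. The first consequence settles the question raised there.

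\begin{corollary}[Optimal number of environments]\label{cor:rank}
If $\rank M=n$, the concepts are identifiable, whatever the valuations. In particular, $n+1$ environments suffice whenever $M$ is invertible. With at most $n$ environments the concepts are never identifiable.
\end{corollary}

Variation in the valuations can also make up for a low rank of $M$.

\begin{corollary}[Generic valuations]\label{cor:generic}
Fix the sets $S^e$ and the variances. Suppose that Assumption~\ref{as:distinct} holds and that there are distinct environments $e_1,\dots,e_n$ with $i\in S^{e_i}$. Then the concepts are identifiable for Lebesgue almost all valuations. If either condition fails, they are identifiable for no valuations.
\end{corollary}

Finally, the reference environment may itself be conditioned. The log-density ratios then still have the form \eqref{eq:g}, but $M$ can have negative entries.

\begin{corollary}[No base dataset]\label{cor:signed}
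Suppose Assumption~\ref{as:mixing} holds, the atoms are linearly independent, and
\[
\ln p(z)-\ln p^e(z)=\sum_{i=1}^n\Big(\frac12M_{ei}\ip{a_i}{z}^2-B_{ei}\ip{a_i}{z}\Big)+\mathrm{const}_e\qquad(e\in[m])
\]
for arbitrary real matrices $M,B$ with $\rank M=n$. Consider any other representation of the same distributions in this form, in which no atom has $\alt M_j=\alt B_j=0$. Then $\alt n=n$ and \eqref{eq:ident1} holds.
\end{corollary}

\begin{remk}
Corollary~\ref{cor:signed} gives the conclusion of \cite[Theorem 1]{duffy} with one environment fewer. It needs neither hypothesis (ii), nor smoothness, nor a rank condition on the competing model. It also applies to nonlinear ICA with $n$ conditionally independent Gaussian sources, where it shows that $n+1$ environments with affinely independent precision vectors suffice for arbitrary means.
\end{remk}

All proofs are in Appendix~\ref{app:proofs}, and we outline the argument here. The critical points, indices and critical values of the functions $\ip{\theta}{g\circ c}$ are determined by the data, and they determine $M$ and $B$. It remains to find the homeomorphisms $\psi$ with $g\circ\psi=g$, and this problem splits along tight sets. On a minimal tight set, a nontrivial $\psi$ is a reflection near a typical critical point. This attaches to each $\theta$ a sign that changes under $\theta\mapsto-\theta$. A degree argument shows that the sign can jump only where $\ip{\theta}{g}$ has no critical point. This produces a whole hyperplane of such $\theta$, and from it a mirror.

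\section{Examples}

The first two examples are identifiable but are not covered by \cite{rajendran,duffy}. The third shows that mirrors exist.

\paragraph{Nested concepts}
Let $m=n$ and $S^e=\{1,\dots,e\}$, as for red objects, small red objects, and small round red objects. Hypothesis (ii) fails, and so does (iii) if $n\ge2$. The matrix $M$ is triangular and invertible, so Corollary~\ref{cor:rank} applies.

\paragraph{Logarithmically many concepts}
Let $L=\lceil\log_2(n+1)\rceil$ and use a common variance. Give the atoms distinct nonzero labels in $\{0,1\}^L$, including the $L$ unit vectors. Let concept $l$ consist of the atoms whose $l$th bit is one, and let environment $i\in[n]$ use any concept that contains atom $i$. Every concept is used, so the columns of $M$ have distinct supports. Corollary~\ref{cor:generic} gives identifiability for almost all valuations, although $\rank M=L$. With fewer than $L$ distinct concepts, Assumption~\ref{as:distinct} must fail.

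\paragraph{A mirror}
Let $n=m=3$, and let environment $e$ reweight the base density by $\exp(-G_e)$, where
\[
G_1=z_1^2+(z_3-1)^2,\qquad G_2=z_2^2+z_3^2,\qquad G_3=(z_1-1)^2+(z_2+1)^2+2\big(z_3-\tfrac12\big)^2.
\]
The columns of $M$ are proportional to $(1,0,1)$, $(0,1,1)$ and $(1,1,2)$, and the spaces $W_{\{i\}}$ are three distinct planes. So Assumptions \ref{as:distinct} and \ref{as:rado} hold and $\{1,2,3\}$ is minimal tight. With $u=z_1-z_2$, $x=z_1+z_2$ and $y=2z_3-1$ we have
\[
G_3-G_1-G_2=\tfrac32-2u,\qquad G_1-G_2=ux-y,\qquad G_1+G_2=\tfrac12(u^2+x^2+y^2+1).
\]
The first two functions are coordinates of $g$ modulo $M_3$, and their common level sets are lines. Hence $\{1,2,3\}$ is a mirror. Reflecting $(x,y)$ across the line spanned by $(u,-1)$ is a nonlinear diffeomorphism that preserves all three functions. Appendix~\ref{app:common} shows that mirrors also occur with a common variance.

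\section{Conclusion}

Concepts in the model of \cite{rajendran} can fail to be identifiable for exactly three reasons: two atoms can be rotated into each other, a group of atoms has too few equations, or there is a mirror. None of these occurs when $M$ has full column rank, which makes $n+1$ the optimal number of environments. Our results concern population distributions with full support and Gaussian measurement noise, and without a base dataset we proved only sufficiency. Other noise distributions and finite-sample guarantees are left for future work.

\appendix

\section{Proofs of the main results}\label{app:proofs}

Appendix~\ref{app:warmup} treats the easier case without tight sets. Appendix~\ref{app:tight} treats a single minimal tight set and is the core of the paper. We combine the two in Appendix~\ref{app:main}, and we prove Lemma~\ref{lem:mirror} and the corollaries in Appendix~\ref{app:rest}.

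Besides invariance of domain and the basic properties of the Brouwer degree, we use four classical results.
\begin{itemize}
\item \emph{Rado's theorem} \cite{rado}. Finite sets of vectors $A_1,\dots,A_k$ have linearly independent representatives if and only if, for each $l$, the union of any $l$ of them spans a space of dimension at least $l$. Hall's marriage theorem is the case of coordinate vectors.
\item \emph{Newman's theorem} \cite{newman}. A homeomorphism of finite order of a connected manifold that fixes a nonempty open set pointwise is the identity.
\item \emph{B\'ezout's bound} \cite{bcr}. A system of $n$ polynomial equations of degree at most two in $n$ unknowns has at most $2^n$ solutions at which its Jacobian is invertible.
\item \emph{Markov's inequality} \cite{borwein}. On an interval of length $2s$, a polynomial $P$ of degree at most $\delta$ satisfies $\max|P'|\le\delta^2s^{-1}\max|P|$.
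\end{itemize}

\paragraph{Notation}
A \emph{system} is a map $g:\RR^n\to V$ of the form \eqref{eq:g}, with $M_i,B_i$ in a Euclidean space $V$, such that some $\theta_+\in V$ satisfies $\ip{\theta_+}{M_i}>0$ for all $i$. Every model gives a system, with $\theta_+=(1,\dots,1)$, and each $g_I$ is again a system. Tight sets, mirrors and Assumptions \ref{as:distinct}--\ref{as:mirror} make sense for all systems. A \emph{symmetry} of $g$ is a homeomorphism $\psi$ of $\RR^n$ with $g\circ\psi=g$. We view $\RR^I$ as a coordinate subspace of $\RR^n$.

The Jacobian $J(z)$ of $g$ has columns $J_i(z_i)=z_iM_i-B_i$. Since $g$ is quadratic,
\begin{equation}\label{eq:midpoint}
g(z)-g(z')=J\Big(\frac{z+z'}2\Big)(z-z').
\end{equation}
For $\theta\in V$ put $q_\theta=\ip{\theta}{g}$. The function $q_+=q_{\theta_+}$ has a positive definite Hessian. The set of critical points of $q_\theta$ is
\[
\Crit(\theta)=\{z:\ \ip{\theta}{M_i}z_i=\ip{\theta}{B_i}\text{ for all }i\}.
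\]
Let $N(\theta)=\{i:\ip{\theta}{M_i}<0\}$ and $O(\theta)=\{i:\ip{\theta}{M_i}=0\}$. Then $\Crit(\theta)$ is nonempty if and only if $\theta\perp B_i$ for all $i\in O(\theta)$, and in that case it is a translate of $\RR^{O(\theta)}$. For $\theta$ in $\Theta=\{\theta:O(\theta)=\emptyset\}$ it is the single point $\zeta(\theta)$ given by $\zeta_i(\theta)=\ip{\theta}{B_i}/\ip{\theta}{M_i}$.

\subsection{Warm-up: no tight sets}\label{app:warmup}

The first lemma is the reason that $f$ need not be differentiable.

\begin{lemma}\label{lem:critical}
Let $q,\alt q$ be polynomials of degree at most two on $\RR^d$, and let $\varphi$ be a homeomorphism of $\RR^d$ such that $q-\alt q\circ\varphi$ is constant. Then $\varphi$ maps the critical set of $q$ onto that of $\alt q$. If these sets are nonempty, the two Hessians have the same number of negative eigenvalues.
\end{lemma}

\begin{proof}
Fix $x$ and put $Y=\{q<q(x)\}$. If $x$ is not critical, then $q$ is a coordinate function in a chart around $x$. So $x$ has a neighborhood $U$ for which $U\cap Y$ is nonempty and contractible.

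Suppose that $x$ is critical and that the Hessian has $r$ negative eigenvalues. In affine coordinates $(u,v,w)$ centered at $x$ we have $q-q(x)=|u|^2-|v|^2$ with $v\in\RR^r$. If $r=0$, then $Y$ is empty. Otherwise $Y$ deformation retracts onto each sphere $\{u=0,\ w=0,\ |v|=\rho\}$. Every neighborhood $U$ of $x$ contains such a sphere, which is then a retract of $U\cap Y$, so $U\cap Y$ is not contractible.

Thus the sets $U\cap Y$ determine whether $x$ is critical, and if it is, the homotopy type of $Y$ determines $r$. Both descriptions are preserved by $\varphi$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $g$ be a system.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:rado}, $J(z)$ has rank $n$ for all $z$ in a dense open set.
\item[(b)] If $\dim W_I>|I|$ for all nonempty $I$, then for each nonzero $w\in V$ the matrix $(J(z),w)$ has rank $n+1$ for all $z$ in a dense open set.
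\end{enumerate}
\end{lemma}

\begin{proof}
The set $\{J_i(0),J_i(1)\}$ spans $W_{\{i\}}$. Apply Rado's theorem to these $n$ sets, together with the set $\{w\}$ in case (b). This gives the stated rank at some $z\in\{0,1\}^n$. A corresponding minor is therefore a nonzero polynomial in $z$.
\end{proof}

\begin{lemma}\label{lem:warmup}
If $\dim W_I>|I|$ for all nonempty $I$, the identity is the only symmetry.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rank}(b), for $z$ in a dense set no $M_i$ lies in the range of $J(z)$. A vector space is not a finite union of proper subspaces, so some $\theta$ orthogonal to this range lies in $\Theta$. Then $\Crit(\theta)=\{z\}$, and every symmetry fixes $z$ by Lemma~\ref{lem:critical}. The claim follows by continuity.
\end{proof}

\subsection{Symmetries of a minimal tight set}\label{app:tight}

We first describe the situation in which a hyperplane of weights has no critical points.

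\begin{lemma}\label{lem:triangular}
Let $g$ be a system with $V=W_{[n]}$ of dimension $n$. Let $M_*$ be one of the columns $M_i$, and let $h$ be $g$ modulo $\RR M_*$. Suppose that $\Crit(\theta)=\emptyset$ for all nonzero $\theta\perp M_*$. Then the atoms can be relabeled so that $M_*,B_1,\dots,B_{n-1}$ is a basis of $V$ and $M_a\in\spn\{M_*,B_1,\dots,B_{a-1}\}$ for all $a<n$. Moreover, $z\mapsto(h(z),z_n)$ is then a bijection with polynomial inverse.
\end{lemma}

\begin{proof}
Suppose $U_a=\spn\{M_*,B_1,\dots,B_{a-1}\}$ has been constructed and has dimension $a<n$. Choose a nonzero $\theta\perp U_a$ with $\ip{\theta}{M_j}\neq0$ for every $M_j\notin U_a$. Since $\Crit(\theta)$ is empty, some $j$ satisfies $\ip{\theta}{M_j}=0\neq\ip{\theta}{B_j}$. Then $M_j\in U_a$ and $B_j\notin U_a$. In particular $j$ has not been used yet, and we give it the label $a$. This proves the first claim by induction.

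The coordinates of $h$ are the coefficients $h_a$ of $B_a$ in the expansion of $g$ in this basis. For $j\le a$ the vector $M_j$ has no $B_a$ component, so
\begin{equation}\label{eq:triangular}
h_a(z)=-z_a+(\text{a polynomial in }z_{a+1},\dots,z_n),\qquad a<n.
\end{equation}
Back substitution gives the polynomial inverse.
\end{proof}

\begin{proposition}\label{prop:tight}
Let $g$ be a system with $n\ge2$ that satisfies Assumptions \ref{as:distinct} and \ref{as:rado}, and suppose that $[n]$ is minimal tight. If $g$ has a symmetry $\psi\ne\id$, then $[n]$ is a mirror.
\end{proposition}

\begin{proof}
Replace $V$ by $W_{[n]}$ and $\theta_+$ by its orthogonal projection, and identify $V$ with $\RR^n$. Put
\[
\Sigma=\{z:\det J(z)=0\}=\bigcup_{\theta\neq0}\Crit(\theta).
\]
The complement of $\Sigma$ is dense by Lemma~\ref{lem:rank}(a).

\paragraph{Step 1: $\psi$ has finite order and its fixed set is $\Sigma$.}
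Let $\theta\neq0$ have a critical point. Then $\theta\perp W_{O(\theta)}$, so $O(\theta)$ is a proper subset of $[n]$. By Lemma~\ref{lem:critical}, $\psi$ maps $\Crit(\theta)$ onto itself. This set is a translate of $\RR^{O(\theta)}$, so either it is a point or $\psi$ induces a symmetry of $g_{O(\theta)}$ on it. By minimality, Lemma~\ref{lem:warmup} applies to $g_{O(\theta)}$. Hence $\psi$ fixes $\Sigma$ pointwise.

Each level set of $g$ has at most $2^n$ points outside $\Sigma$, by B\'ezout's bound, and $\psi$ permutes them. So $\psi^{(2^n)!}=\id$. If $\psi$ fixed a point outside $\Sigma$, it would fix a neighborhood of it, because $g$ is injective near that point. Newman's theorem would then give $\psi=\id$.

\paragraph{Step 2: A locally constant degree.}
For $\mu\in\Sigma$ and $N\subseteq[n]$ define
\[
\Phi_{\mu,N}:\RR^N\to\RR^N,\qquad \Phi_{\mu,N}(y)=(\psi(\mu+y)-\mu)_N.
\]
Call $(\mu,N)$ \emph{admissible} if $\Phi_{\mu,N}$ vanishes only at $0$. In that case let $\deg(\mu,N)$ be its Brouwer degree on the unit ball with respect to $0$, where $\deg(\mu,\emptyset)=1$. By homotopy invariance, the degree is constant along any path of points $\mu$ for which $(\mu,N)$ is admissible.

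Let $\theta\neq0$, $\mu\in\Crit(\theta)$ and $N=N(\theta)$. We claim that for every $L\subseteq O(\theta)$ the pair $(\mu,N\cup L)$ is admissible and
\begin{equation}\label{eq:degree}
\deg(\mu,N\cup L)=\deg(\mu,N).
\end{equation}
For $y=y_N+y_L\in\RR^{N\cup L}$ and $s\in[0,1]$ consider
\[
\Phi^s(y)=\Big(\big(\psi(\mu+y_N+sy_L)-\mu\big)_N,\ \ s\big(\psi(\mu+y)-\mu\big)_L+(1-s)y_L\Big).
\]
Note that $q_\theta(\mu+y')-q_\theta(\mu)=\frac12\sum_j\ip{\theta}{M_j}(y'_j)^2$ for all $y'\in\RR^n$. If $y_N\neq0$, then $q_\theta$ is smaller than $q_\theta(\mu)$ at $\mu+y_N+sy_L$, and hence also at the image of this point under $\psi$. The first component of $\Phi^s(y)$ is then nonzero. If $y_N=0$, then $\mu+y\in\Crit(\theta)$ is fixed by $\psi$, and the second component equals $y_L$. So $\Phi^s$ vanishes only at $0$. Since $\Phi^1=\Phi_{\mu,N\cup L}$ and $\Phi^0=\Phi_{\mu,N}\times\id$, the claim follows.

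As $\Crit(\theta)$ is connected, the integer $\varepsilon(\theta)=\deg(\mu,N(\theta))$ does not depend on $\mu\in\Crit(\theta)$. We now show:
\begin{equation}\label{eq:local}
\text{if $\theta_0\neq0$ and $\Crit(\theta_0)\neq\emptyset$, then $\varepsilon(\theta)=\varepsilon(\theta_0)$ for all $\theta\in\Theta$ near $\theta_0$.}
\end{equation}
Take $\theta\in\Theta$ so close to $\theta_0$ that $\ip{\theta}{M_j}$ and $\ip{\theta_0}{M_j}$ have the same sign for all $j\notin O(\theta_0)$. Then $N(\theta)=N(\theta_0)\cup L$ for some $L\subseteq O(\theta_0)$. For $s\in(0,1]$ the weight $\theta_s=(1-s)\theta_0+s\theta$ lies in $\Theta$ and has $N(\theta_s)=N(\theta)$. If $j\in O(\theta_0)$, then $\theta_0$ is orthogonal to both $M_j$ and $B_j$, so $\zeta_j(\theta_s)$ does not depend on $s$. For all other $j$, the coordinate $\zeta_j(\theta_s)$ tends to $\ip{\theta_0}{B_j}/\ip{\theta_0}{M_j}$ as $s\to0$. Hence $\zeta(\theta_s)$ converges to a point $\mu\in\Crit(\theta_0)$. The pair formed with $N(\theta)$ is admissible along the whole path, including its endpoint $\mu$. By \eqref{eq:degree}, $\varepsilon(\theta)=\deg(\mu,N(\theta_0)\cup L)=\varepsilon(\theta_0)$.

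\paragraph{Step 3: The degree is the sign of an odd rational function.}
For $\theta\in\Theta$ define
\[
v(\theta)=\adj\big(J(\zeta(\theta))\big)\,\theta,\qquad
\kappa(\theta)=\sum_j\ip{\theta}{M_j}\,v_j(\theta)^2,
\]
where $\adj$ denotes the adjugate. The matrix $J(\zeta(\theta))$ has $\theta$ in its left kernel. If its rank is $n-1$, its adjugate is $u\theta^\top$ for a nonzero kernel vector $u$, so $v(\theta)$ spans its kernel. If the rank is smaller, $v(\theta)=0$. Both $v$ and $\kappa$ are rational, and their denominators are products of the forms $\ip{\theta}{M_j}$. Since $\zeta(-\theta)=\zeta(\theta)$, the function $\kappa$ is odd.

We check that $\kappa\not\equiv0$. Apply Lemma~\ref{lem:rank}(b) to $g_{[n-1]}$ with $w=M_1,\dots,M_n$. We obtain $z_1,\dots,z_{n-1}$ such that $J_1(z_1),\dots,J_{n-1}(z_{n-1})$ span a hyperplane that contains no $M_j$. A normal vector $\theta$ of this hyperplane lies in $\Theta$ and satisfies $\zeta_j(\theta)=z_j$ for $j<n$, so $v(\theta)\neq0$. Being rational, $v$ is nonzero on a dense set. In particular it is nonzero at some point near $\theta_+$, and there $\kappa>0$.

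Next we prove that
\begin{equation}\label{eq:sign}
\varepsilon(\theta)=\sign\kappa(\theta)\qquad\text{whenever $\theta\in\Theta$ and $\kappa(\theta)\neq0$.}
\end{equation}
Write $\mu=\zeta(\theta)$ and $v=v(\theta)$, and let $H$ be the diagonal matrix with entries $\ip{\theta}{M_j}$. Then $\kappa=v^\top Hv\ne0$, and $J(\mu)$ has rank $n-1$. Differentiating $J(\zeta(\theta))^\top\theta=0$ gives $D\zeta(\theta)=-H^{-1}J(\mu)^\top$. This maps $\theta^\perp$ bijectively onto the hyperplane $(Hv)^\perp$, which does not contain $v$. Therefore
\[
\Xi(\eta,s)=\zeta(\theta+\eta)+s\,v(\theta+\eta),\qquad \eta\in\theta^\perp,\ s\in\RR,
\]
is a diffeomorphism from a neighborhood of $(0,0)$ onto a neighborhood of $\mu$.

Let $z\notin\Sigma$ be close to $\mu$. By Step 1, $\psi(z)$ is close to $\mu$ and different from $z$. By \eqref{eq:midpoint}, the midpoint $\mu'$ of $z$ and $\psi(z)$ satisfies $J(\mu')(z-\psi(z))=0$. Since $\mu'$ is close to $\mu$, the matrix $J(\mu')$ has rank exactly $n-1$, and its left kernel is spanned by $\theta+\eta$ for a small $\eta\in\theta^\perp$. Thus $\mu'=\zeta(\theta+\eta)$, and the kernel of $J(\mu')$ is spanned by $v(\theta+\eta)$. It follows that $z=\Xi(\eta,s)$ and $\psi(z)=\Xi(\eta,-s)$ for a small $s$. By density, $\psi(\Xi(\eta,s))=\Xi(\eta,-s)$ for all small $(\eta,s)$.

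Hence $\psi$ is smooth near $\mu$, and its derivative at $\mu$ fixes $(Hv)^\perp$ and negates $v$. That is, $D\psi(\mu)=\mathrm{Id}-2\kappa^{-1}vv^\top H$. For $N=N(\theta)$, the derivative of $\Phi_{\mu,N}$ at $0$ is the principal submatrix indexed by $N$. Its determinant is
\[
1-\frac2\kappa\sum_{j\in N}H_{jj}v_j^2=\frac1\kappa\sum_{j=1}^n|H_{jj}|\,v_j^2 .
\]
This is nonzero and has the sign of $\kappa$. Since $0$ is the only zero of $\Phi_{\mu,N}$, we obtain \eqref{eq:sign}.

\paragraph{Step 4: A hyperplane of weights without critical points.}
By Assumption~\ref{as:distinct} the hyperplanes $M_j^\perp$ are distinct. Write
\[
\kappa(\theta)=K(\theta)\prod_j\ip{\theta}{M_j}^{\nu_j},
\]
where the $\nu_j$ are integers and the polynomial $K$ vanishes identically on none of these hyperplanes. By \eqref{eq:local}, $\varepsilon$ is constant on each connected component of $\Theta$.

Suppose that all $\nu_j$ are even. Then $K$ is odd, and by \eqref{eq:sign} we have $\varepsilon=\sign K$ wherever $K\ne0$ on $\Theta$. If two components of $\Theta$ share a facet, then $K\neq0$ at some point of that facet, so $\varepsilon$ takes the same value on both. Any two components are joined by a chain of such neighbors. Thus $\varepsilon$ is constant on $\Theta$, which is impossible because $K$ is odd and nonzero.

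So some $\nu_i$ is odd. Let $\theta_0\perp M_i$ be nonzero. Arbitrarily close to $\theta_0$ there are points of $M_i^\perp$ at which $K$ and all $\ip{\cdot}{M_j}$ with $j\neq i$ are nonzero, and $\kappa$ changes sign across $M_i^\perp$ at these points. By \eqref{eq:sign}, $\varepsilon$ takes both values $\pm1$ on $\Theta$ in every neighborhood of $\theta_0$. By \eqref{eq:local}, $\Crit(\theta_0)=\emptyset$.

\paragraph{Step 5: The level sets are lines.}
Apply Lemma~\ref{lem:triangular} with $M_*=M_i$ and relabel the atoms accordingly. Each level set $\{h=\omega\}$ is a curve $\gamma_\omega(t)$ parametrized by $t=z_n$. Its coordinates are polynomials in $(\omega,t)$, say of degree at most $\delta$. The tangent field $\tau(z)=\gamma_{h(z)}'(z_n)$ is polynomial in $z$, has last coordinate $1$, and spans $\ker Dh(z)$.

The polynomial $P_\omega=q_+\circ\gamma_\omega$ tends to $+\infty$ as $|t|\to\infty$. Since $\ip{\theta_+}{M_*}\ne0$, the map $(h,q_+)$ is $g$ followed by a linear isomorphism. Hence $\gamma_\omega(t)\in\Sigma$ if and only if $P_\omega'(t)=0$. By Step 1, $\psi$ induces a homeomorphism of finite order of the $t$-axis, whose fixed points are the finitely many zeros of $P_\omega'$. An increasing homeomorphism of finite order is the identity, so this one is decreasing and has exactly one fixed point. Thus $P_\omega'$ has exactly one zero, and on every compact interval $P_\omega$ attains its maximum at an endpoint.

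Fix $z$ and let $s\ge1$. By \eqref{eq:midpoint}, the two points $z\pm s\tau(z)$ lie on a common level set $\gamma_{\omega(s)}$ of $h$, at the parameters $z_n\pm s$. The values of $q_+$ at these points are at most $C_1s^2$, where here and below the constants do not depend on $s$. So $P_{\omega(s)}\le C_1s^2$ on $[z_n-s,z_n+s]$. Since $q_+$ has a positive definite Hessian, $|\gamma_{\omega(s)}|\le C_2s$ on this interval. Markov's inequality, applied to each coordinate, gives
\[
|\tau(z+s\tau(z))|=|\gamma_{\omega(s)}'(z_n+s)|\le C_3\qquad\text{for all }s\ge1.
\]
The map $s\mapsto\tau(z+s\tau(z))$ is polynomial, so it is constant and equals $\tau(z)$. Consequently $h$ has derivative zero along the line $z+\RR\tau(z)$. This line lies in the level set through $z$, and the two coincide because both are graphs over the last coordinate. So $[n]$ is a mirror.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

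The next lemma lets us discard coordinates on which a quadratic map does not depend.

\begin{lemma}\label{lem:descent}
Let $h$ be a polynomial map of degree at most two on $\RR^a$ whose derivative is injective at some point. Let $\pr:\RR^a\times\RR^b\to\RR^a$ be the projection, and let $\varphi$ be a homeomorphism of $\RR^a\times\RR^b$ with $h\circ\pr\circ\varphi=h\circ\pr$. Then $\pr\circ\varphi=\psi\circ\pr$ for a homeomorphism $\psi$ of $\RR^a$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:critical} to all the functions $\ip{\theta}{h\circ\pr}$. It shows that $Dh$ has the same left kernel, and hence the same rank, at $z$ and at $\pr\,\varphi(z,y)$. Let $z$ belong to the dense set on which $Dh$ is injective. The continuous map $y\mapsto\pr\,\varphi(z,y)$ then takes its values among the isolated points of one level set of $h$, so it is constant. By continuity it is constant for every $z$, and this defines a continuous map $\psi$. The same argument for $\varphi^{-1}$ gives a continuous inverse.
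\end{proof}

\begin{proposition}\label{prop:rigidity}
Let $g:\RR^n\to\RR^m$ be a system that satisfies Assumptions \ref{as:distinct} and \ref{as:rado}. Let $\alt g:\RR^{\alt n}\to\RR^m$ be any map of the form \eqref{eq:g} with $(\alt M_j,\alt B_j)\neq(0,0)$ for all $j$. Let $c$ and $\alt c$ be defined by linearly independent atoms and homeomorphisms $f,\alt f$ onto $\calX$, and suppose that $g\circ c-\alt g\circ\alt c$ is constant.

Then $\alt n=n$, and some substitution $\alt z_{\pi(i)}=\lambda_iz_i+w_i$ with $\lambda_i\neq0$ turns $\alt g$ into $g$ up to a constant. It can be chosen so that \eqref{eq:ident1} holds for every atom that belongs to no mirror.
\end{proposition}

\begin{proof}
The map $\varphi=\alt f^{-1}\circ f$ is a homeomorphism, so the latent dimensions agree. After linear changes of the latent coordinates, $c\circ f$ and $\alt c\circ\alt f$ are the projections onto the first $n$ and $\alt n$ coordinates. Let $\alpha=g\circ c-\alt g\circ\alt c$. Viewing $q_\theta$ and $\alt q_\theta$ as functions on the latent space, we have
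\begin{equation}\label{eq:key}
q_\theta=\alt q_\theta\circ\varphi+\ip{\theta}{\alpha}\qquad\text{for all }\theta\in\RR^m.
\end{equation}

\paragraph{Step 1: The environment-concept matrix.}
For $\theta$ near $\theta_+$ the function $q_\theta$ is bounded below, and hence so is $\alt q_\theta$. If $\alt M_j=0$, this forces $\alt B_j=0$, which is excluded. So $\alt M_j\neq0$ and $\ip{\theta}{\alt M_j}\ge0$ for all $\theta$ near $\theta_+$, which gives $\ip{\theta_+}{\alt M_j}>0$. In particular, any proportional vectors among the columns of $M$ and $\alt M$ are positive multiples of each other.

If $\theta$ is orthogonal to no column of $M$ or $\alt M$, then Lemma~\ref{lem:critical} gives
\[
|\{i:\ip{\theta}{M_i}<0\}|=|\{j:\ip{\theta}{\alt M_j}<0\}|.
\]
Let $u$ be a column of either matrix, and move $\theta$ across $u^\perp$ at a point that lies on none of the other hyperplanes. The left side jumps by the number of $M_i$ proportional to $u$, and the right side by the number of such $\alt M_j$. These numbers therefore agree. So $\alt n=n$, and after permuting and rescaling the coordinates $\alt z_j$ we may assume that $\alt M=M$.

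\paragraph{Step 2: The valuations.}
By Lemma~\ref{lem:critical} we can compare the critical values in \eqref{eq:key}. For $\theta\in\Theta$ this gives
\begin{equation}\label{eq:values}
\sum_i\frac{\ip{\theta}{B_i}^2}{2\ip{\theta}{M_i}}=\sum_i\frac{\ip{\theta}{\alt B_i}^2}{2\ip{\theta}{M_i}}-\ip{\theta}{\alpha}.
\end{equation}
Multiply by $\ip{\theta}{M_i}$, and let $\theta$ tend to a point of $M_i^\perp$ that lies on no other $M_j^\perp$. Such points are dense in $M_i^\perp$ by Assumption~\ref{as:distinct}. We find that $\ip{\theta}{B_i-\alt B_i}\ip{\theta}{B_i+\alt B_i}=0$ on $M_i^\perp$. One of the two factors then vanishes on all of $M_i^\perp$, so $\alt B_i\in\pm B_i+\RR M_i$. After a sign change and a shift of each $\alt z_i$ we may assume that $\alt B=B$. In these coordinates \eqref{eq:values} gives $\alpha=0$.

By Lemma~\ref{lem:rank}(a) and Lemma~\ref{lem:descent}, we now have $\alt c=\psi\circ c$ for a symmetry $\psi$ of $g$.

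\paragraph{Step 3: Splitting along a tight set.}
Let $\psi$ be any symmetry, let $I\ne[n]$ be tight, and put $I'=[n]\setminus I$. Write $z=(x,y)\in\RR^I\times\RR^{I'}$. We claim that
\begin{equation}\label{eq:split}
\psi(x,y)=(\psi_y(x),\psi'(y)),
\end{equation}
where each $\psi_y$ is a symmetry of $g_I$ and $\psi'$ is a symmetry of $g_{I'}$.

Modulo $W_I$, the map $g$ depends only on $y$. At a point where $J$ has rank $n$, the columns indexed by $I$ span $W_I$, so the other columns are independent modulo $W_I$. Lemma~\ref{lem:descent} therefore gives \eqref{eq:split} with a homeomorphism $\psi'$, and then each $\psi_y$ is a homeomorphism too. The equation $g\circ\psi=g$ becomes
\[
g_I\circ\psi_y=g_I+\Delta(y),\qquad \Delta(y)=g_{I'}(y)-g_{I'}(\psi'(y)).
\]
For $\theta$ near $\theta_+$, the functions $\ip{\theta}{g_I\circ\psi_y}$ and $\ip{\theta}{g_I}$ have the same finite minimum. So $\ip{\theta}{\Delta(y)}=0$ for an open set of $\theta$. Hence $\Delta(y)=0$, which proves the claim.

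\paragraph{Step 4: The concepts.}
We show by induction on $n$ that for every symmetry $\psi$ and every atom $j$ that belongs to no mirror,
\begin{equation}\label{eq:flip}
\text{either }\ \psi(z)_j\equiv z_j,\qquad\text{or }\ B_j=\beta M_j\ \text{ and }\ \psi(z)_j\equiv2\beta-z_j\ \text{ for some }\beta\in\RR.
\end{equation}
If there is no tight set, this follows from Lemma~\ref{lem:warmup}. Otherwise choose a minimal tight set $I$ and use \eqref{eq:split}, omitting $y$ if $I=[n]$. The systems $g_I$ and $g_{I'}$ inherit Assumptions \ref{as:distinct} and \ref{as:rado}, and their mirrors are mirrors of $g$. There are three cases.
\begin{itemize}
\item If $j\in I'$, apply the induction hypothesis to $\psi'$.
\item If $j\in I$ and $|I|\ge2$, then $I$ is not a mirror. So $\psi_y=\id$ for all $y$, by Proposition~\ref{prop:tight}.
\item If $I=\{j\}$, then $B_j=\beta M_j$ for some $\beta$, and $\psi_y$ is a homeomorphism of $\RR$ that preserves $(z_j-\beta)^2$. It is the identity or the reflection about $\beta$, and by continuity the choice does not depend on $y$.
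\end{itemize}
This proves \eqref{eq:flip}. The reflections in \eqref{eq:flip} leave $g$ unchanged, so they can be absorbed into the substitution of Steps 1 and 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The law of $X^e$ has a density proportional to $\exp(-g(c(x))_e)$ with respect to the law of $X^0$. For two models with the same distributions, $(g\circ c-\alt g\circ\alt c)\circ f$ is therefore constant $p$-almost everywhere. It is continuous and $p>0$, so it is constant. All columns of $\alt M$ are nonzero by Assumption~\ref{as:atoms}. Proposition~\ref{prop:rigidity} now gives $\alt n=n$, and \eqref{eq:ident1} for all atoms outside the mirrors. Comparing coefficients in the substitution gives
\[
M_i=\lambda_i^2\alt M_{\pi(i)},\qquad B_i=\lambda_i\big(\alt B_{\pi(i)}-w_i\alt M_{\pi(i)}\big).
\]
The first equation shows that $\alt S^e=\pi(S^e)$. Dividing the entries of the second by those of the first yields $b_{ei}=(\alt b_{e\pi(i)}-w_i)/\lambda_i$ for $i\in S^e$. This is \eqref{eq:ident2}.
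\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose latent coordinates in which the atoms are the first $n$ coordinates. Suppose that $\psi$ is a smooth diffeomorphism of $\RR^n$ with $\alt g\circ\psi=g$, where $\alt M=M$ and $\alt B$ vanishes wherever $M$ does. Put $\Psi=\psi\times\id$ and $\alt f=f\circ\Psi^{-1}$, let $\alt p$ be the density of $\Psi(Z^0)$, and let $\alt b_{ei}=\alt B_{ei}/M_{ei}$ for $i\in S^e$. This defines a model with the same distributions and with $\alt c=\psi\circ c$. So it suffices to find such a $\psi$ that is not of the form
\begin{equation}\label{eq:trivial}
\psi(z)_{\pi(i)}=\lambda_iz_i+w_i\qquad(i\in[n]).
\end{equation}

\emph{Assumption~\ref{as:distinct} fails.} Say $M_j=\rho^2M_i$ with $\rho>0$ and $i\ne j$. Let $\psi$ rotate the pair $(z_i,\rho z_j)$ by $45$ degrees. This preserves the quadratic part of $g$. So $\alt g=g\circ\psi^{-1}$ has $\alt M=M$, and its columns $\alt B_i,\alt B_j$ are combinations of $B_i,B_j$ and have the required support. The map $\psi$ is not of the form \eqref{eq:trivial}.

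\emph{Assumption~\ref{as:rado} fails.} Then $J$ has rank less than $n$ everywhere. Near a point of maximal rank, the constant rank theorem gives a chart in which $g$ does not depend on the last coordinate. Let $\psi\neq\id$ be a smooth diffeomorphism, compactly supported in this chart, that changes only that coordinate. Then $g\circ\psi=g$, and $\psi$ is not affine.

\emph{Only Assumption~\ref{as:mirror} fails.} Let $I$ be a mirror with pivot $i$, and let $h$ be as in Definition~\ref{def:mirror}. Suppose $Dh(z)\tau=0$ with $\tau\neq0$. Then $h(z+\tau)=h(z-\tau)$ by \eqref{eq:midpoint}. The level set through these two points is a line, so it contains $z$ and has direction $\tau$. Therefore
\begin{equation}\label{eq:kernel}
\ker Dh(z)\text{ is the direction of the level line through }z.
\end{equation}
In particular $Dh$ has constant rank, and this direction depends smoothly on $z$. On each level line, $q_+=\ip{\theta_+}{g_I}$ is a strictly convex parabola. Reflect the line about the vertex of that parabola:
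\begin{equation}\label{eq:reflection}
\psi(z)=z-2\,\frac{\ip{\nabla q_+(z)}{\tau}}{\tau^\top(\nabla^2q_+)\tau}\,\tau,\qquad 0\neq\tau\in\ker Dh(z).
\end{equation}
This is a smooth involution different from the identity. It preserves $h$ and $q_+$, and hence $g_I$. Extended by the identity on the other coordinates, it is a symmetry of $g$.

Suppose it had the form \eqref{eq:trivial}. Comparing quadratic terms gives $\lambda_j^2M_{\pi(j)}=M_j$, so $\pi=\id$ and $\lambda_j=\pm1$ by Assumption~\ref{as:distinct}. Comparing linear terms gives $\lambda_j(B_j-w_jM_j)=B_j$. For $j\in I$, the value $\lambda_j=-1$ would make $\{j\}$ tight, contrary to minimality. So $\lambda_j=1$ and $w_j=0$ for all $j\in I$. This means that $\psi=\id$, a contradiction.
\end{proof}

\subsection{Remaining proofs}\label{app:rest}

\begin{proof}[Proof of Lemma~\ref{lem:mirror}]
The argument applies to any system. Let $\tau\neq0$ be the direction of a level line of $h$. The quadratic part of $h$ vanishes on $\tau$, so
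\[
\sum_{j\in I\setminus\{i\}}\tau_j^2M_j=\rho M_i
\]
for some $\rho\in\RR$. If $\tau_j=0$ for all $j\neq i$, then $Dh(z)\tau=0$ gives $B_i\in\RR M_i$, which contradicts minimality. So some $\tau_j$ with $j\ne i$ is nonzero, and pairing with $\theta_+$ gives $\rho>0$. This proves (a).

By \eqref{eq:kernel}, $Dh(z)$ has rank $k-1$ for every $z$ and is thus surjective. So no nonzero $\theta\in W_I$ orthogonal to $M_i$ has a critical point for $g_I$. Part (b) follows from Lemma~\ref{lem:triangular}.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:rank} and \ref{cor:signed}]
If $\rank M=n$, the equation $M^\top\theta_+=(1,\dots,1)^\top$ has a solution, so $g$ is a system whatever the signs of the entries. Assumptions \ref{as:distinct} and \ref{as:rado} hold because the columns of $M$ are independent, and Lemma~\ref{lem:mirror}(a) excludes mirrors. Theorem~\ref{thm:main} gives the first claim of Corollary~\ref{cor:rank}. In the setting of Corollary~\ref{cor:signed}, $g\circ c-\alt g\circ\alt c$ is constant as in the proof of Theorem~\ref{thm:main}(a), and Proposition~\ref{prop:rigidity} applies. Finally, with at most $n$ environments we have $\dim W_{[n]}\le m<n$, so Assumption~\ref{as:rado} fails.
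\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Let $E_i=\{e:i\in S^e\}$. This is the support of $M_i$, and it contains the support of $B_i$. If there is no matching, Hall's theorem gives a set $I$ with $\dim W_I\le|\bigcup_{i\in I}E_i|<|I|$. So both conditions are necessary by Theorem~\ref{thm:main}.

Now assume both conditions. The minor of $B$ with rows $e_1,\dots,e_n$ is a nonzero polynomial in the valuations, so Assumption~\ref{as:rado} holds almost everywhere. Suppose $I$ is a mirror of size $k$ with pivot $i$. Lemma~\ref{lem:mirror}(a) and Assumption~\ref{as:distinct} give $k\ge3$. Consider the enumeration in Lemma~\ref{lem:mirror}(b). If $B_{j_1},\dots,B_{j_{a-1}}$ are supported in $E_i$ and $a<k$, then so is $M_{j_a}$, and hence so is $B_{j_a}$. By induction $W_I\subseteq\RR^{E_i}$, so $|E_i|\ge3$.

Assumption~\ref{as:distinct} also forces $j_1=i$. Then $M_{j_2}\in\spn\{M_i,B_i\}$ is not proportional to $M_i$, so $B_i\in\spn\{M_i,M_{j_2}\}$. As the valuations vary, $B_i$ ranges over $\RR^{E_i}$, and it lies in a given plane only for a null set of valuations. There are finitely many pairs $(i,j_2)$, so Assumption~\ref{as:mirror} holds almost everywhere.
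\end{proof}

\section{A mirror with a common variance}\label{app:common}

We show that Assumption~\ref{as:mirror} cannot be dropped even when all variances are equal. Take ten atoms with values $x_0,x_1,x_2$, $u_1,\dots,u_4$ and $v_1,v_2,v_3$. For each of the eight words
\[
\beta=\beta_1\beta_2\beta_3\beta_4\in\{0100,\ 0010,\ 0001,\ 0101,\ 0110,\ 0011,\ 1010,\ 1100\}
\]
put $l=\beta_1+2(\beta_2+\beta_3+\beta_4-1)\in\{0,1,2\}$. Reweight the base density by $\exp(-G_\beta)$, where
\[
G_\beta=\sum_{j\neq l}x_j^2+\sum_{j=1}^3\Big((1-\beta_{j+1})(u_j-\beta_j)^2+\beta_{j+1}(v_j-\beta_j)^2\Big)+(u_4-\beta_4)^2.
\]
Add two more environments. One is $G_{0100}$ with the valuations of $(x_1,x_2)$ changed to $(1,-1)$, and the other is $G_{1100}$ with those of $(x_0,x_2)$ changed to $(1,-1)$. All variances equal $1/2$. Numbering the words in the order listed, the atoms occur in the following environments among the first eight:
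\[
\begin{array}{cccccccccc}
x_0&x_1&x_2&u_1&v_1&u_2&v_2&u_3&v_3&u_4\\\hline
45678&123456&12378&2367&1458&1348&2567&12578&346&\text{all}
\end{array}
\]
So Assumption~\ref{as:distinct} holds. Every atom occurs with two different valuations, so no singleton is tight.

Put $F_0=x_1^2+2x_2^2-x_0^2+\sum_{j=1}^4u_j^2$ and $F_1=x_0^2-x_1^2-2u_1$. For $j=2,3,4$ put $F_j=x_0^2-x_2^2+v_{j-1}^2-u_{j-1}^2-2u_j$. Expanding the squares gives
\[
G_\beta=F_0+\sum_{j=1}^4\beta_jF_j-2\sum_{j=1}^3\beta_j\beta_{j+1}(v_j-u_j)+\mathrm{const}.
\]
We work modulo constants. The first four words give $F_0+F_2$, $F_0+F_3$, $F_0+F_4$ and $F_0+F_2+F_4$, which span the same space as $F_0,F_2,F_3,F_4$. The next four add, in turn, $v_2-u_2$, $v_3-u_3$, $F_1$ and $v_1-u_1$. The last two environments add $x_1-x_2$ and $x_0-x_2$. The log-density ratios therefore span the same space as $F_0$ and the nine functions
\[
h=(x_0-x_2,\ x_1-x_2,\ F_1,\ v_1-u_1,\ F_2,\ v_2-u_2,\ F_3,\ v_3-u_3,\ F_4).
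\]

The equations $h=\text{const}$ can be solved successively for $x_0,x_1,u_1,v_1,\dots,u_4$ in terms of $x_2$, and $Dh$ has rank nine everywhere. Each solution is affine in $x_2$, because $a^2-b^2$ is affine whenever $a$ and $b$ are affine and $a-b$ is constant. So the level sets of $h$ are lines.

The sum $q_+$ of the ten log-density ratios is strictly convex, so it is nonconstant on these lines. Hence $J$ has rank ten at some point, and Assumption~\ref{as:rado} holds. Since $q_+$ and $h$ span all the log-density ratios, \eqref{eq:reflection} defines a smooth symmetry different from the identity. As in the proof of Theorem~\ref{thm:main}(b), it is not of the form \eqref{eq:trivial}, because no singleton is tight. The concepts are therefore not identifiable, and by Theorem~\ref{thm:main} the model contains a mirror.

\end{document}
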